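# Exact Error Asymptotics and Qubit-Independent Fractional-Bit Design for Fixed-Point Grover Emulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory of a state-vector quantum emulator is proportional to the number of bits stored per amplitude. For Grover's algorithm with $n$ qubits, $f>n$ fractional bits and few solutions, Choi, Lee, Choi and Lee bounded the $\ell_2$ error of the emulated probabilities by $O(2^{n-f})$. In this paper, we determine this error asymptotically and then remove its exponential dependence on $n$. Throughout, the number of solutions satisfies $1\le n_s\le 2^{n-6}$.

First, we prove an asymptotic equality for the original truncating emulator, valid as $n\to\infty$ with $n_s=o(2^{n/2})$ and $n\le f=o(n^{3/2})$. If also $f-n\to\infty$, it reads $\ell_2\sim 2^{n-f-1}/n_s$. No statistical model of round-off is assumed. Next, we add two $(n-1)$-bit registers that feed the discarded bits back into the accumulator. For $f\ge8$, the error of this emulator, at every iteration of the search, exceeds that of the best possible $f$-bit output by at most $18\cdot2^{-f}$. Its final error is $O(2^{-f})$ when $n_s$ is bounded and $f\le3n/2$. Finally, we derive precision formulas for both emulators. With feedback, any fixed tolerance is met with a number of bits per amplitude that does not depend on $n$.

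## 1. Introduction

Classical emulators are a standard way to develop and test quantum algorithms. Hardware emulators often use fixed-point arithmetic because its logic is small [2, 3]. An $n$-qubit state has $2^n$ amplitudes, so each additional fractional bit costs $2^n$ bits of memory. The effect of limited precision on general circuits has been studied for logarithmic and floating-point formats [4–6].

Grover's search algorithm [7, 8] permits a finer analysis, because an iteration needs only sign changes, one summation, one shift and subtractions. Choi, Lee, Choi and Lee [1] studied the emulator that truncates this shift, which they call **FP-Grover**. For $f>n$ and few solutions, they showed that the $\ell_2$ distance between the ideal and emulated probabilities is $O(2^{n-f})$. They then fitted the model $\ell_2=2^{n-f-1.03}$ to one measurement and used it as a design rule. To our knowledge, theirs is the best bound available for this problem.

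Two questions remain. The first is the true size of the error, since [1] proves neither a lower bound nor a constant. We show that the emulator follows a single orbit of a discretized rotation. Round-off in such maps is known to be statistically regular when averaged over initial points [9, 10], but these averages do not control a prescribed orbit. We observe that past errors perturb the present remainder by a slowly varying amount, which allows exponential sum estimates to be applied to the orbit itself. When $f-n$ is bounded, we use a piecewise smooth limiting flow instead. Reeve-Black and Vivaldi [11] used a limit of this kind for rotation angles near $\pi/2$.

The second question is whether the factor $2^n$ is necessary. We remove it by second-order error feedback. This device is classical in digital filters [12, 13] and in sigma–delta quantization [14], where it is analyzed by summation by parts. Error feedback has also been studied recently for quantized neural computation [15]. What is new here is its use in the diffusion step and the resulting worst-case guarantee.

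Our contributions, all for $1\le n_s\le2^{n-6}$ solutions, are the following.

1. **Exact Error Law (Theorem 1).** For FP-Grover with $f\ge n$, we prove $\ell_2\le2^{n-f}/n_s+7\cdot2^{n/2-f}$. We determine $\ell_2$ up to a factor $1+o(1)$ when $n\to\infty$, $n_s=o(2^{n/2})$ and $n\le f=o(n^{3/2})$.
2. **Near-Optimal Emulation (Theorem 2).** With feedback and $f\ge8$, the error is within $18\cdot2^{-f}$ of the best possible. For bounded $n_s$ and $f\le3n/2$, this replaces $O(2^{n-f})$ by $O(2^{-f})$. Proposition 3 gives a complementary memory lower bound for time-invariant update rules.
3. **Design Rules.** We prove precision formulas for both emulators, and we exhibit a tolerance that the fitted rule of [1] misses for all large $n$.

Section 2 fixes the model and states the estimates that we quote. Section 3 contains the error analysis. Section 4 compares it with published measurements and derives the design rules, and Section 5 concludes.

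## 2. Grover Emulation and Exponential Sums: A Preliminary

We write $\{x\}=x-\lfloor x\rfloor$, $\lfloor x\rceil=\lfloor x+\frac12\rfloor$ and $\mathrm e(x)=\exp(2\pi ix)$. The notation $A\ll B$ means $A=O(B)$. Implied constants in the proofs are absolute.

### 2.1. Grover's Algorithm

Let $N=2^n$, and let $S$ be the set of $n_s$ solutions. Put

$$\lambda=\frac{n_s}{N}=\sin^2\theta,\qquad K=\frac1{\sin\theta},\qquad k=\Big\lfloor\frac{\pi K}4\Big\rceil,\qquad \delta=(2k+1)\theta-\frac\pi2,$$

where $0<\theta<\pi/2$. We always assume $1\le n_s\le N/64$, so $K\ge8$.

The oracle $Z$ negates the entries indexed by $S$. With $\mathbf 1$ the all-ones vector, the Grover operator is the orthogonal map

$$Gv=\frac2N\Big(\sum_m(Zv)[m]\Big)\mathbf 1-Zv .$$

The ideal states are $\psi_l=G^l\psi_0$ for $0\le l\le k$, with $\psi_0=N^{-1/2}\mathbf 1$ unless stated otherwise. On vectors that are constant on $S$ and on its complement, $G$ is a rotation by $2\theta$ [8]. Hence, for every integer $i$, the vector $g_i=G^i\mathbf 1$ has entries

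$$\frac{\sin((2i+1)\theta)}{\sin\theta}\ \text{ on }S,\qquad \frac{\cos((2i+1)\theta)}{\cos\theta}\ \text{ elsewhere}.\tag{1}$$

In particular,

$$\|g_i\|_\infty\le K,\qquad g_{-1}=Z\mathbf 1,\qquad g_{i+1}-2g_i+g_{i-1}=-4\lambda g_i.\tag{2}$$

From $K\ge 8$, $1\le K\theta\le1+\theta^2/5$ and $\pi K/2\le2k+1\le\pi K/2+2$, we also have

$$k+1\le K,\qquad K\theta\le1.004,\qquad \frac1{\cos\theta}\le1.008,\qquad 0\le\delta\le\frac{2.1}K.\tag{3}$$

### 2.2. Fixed-Point Emulation and the $\ell_2$ Error

Let $u=2^{-f}$. An emulator stores an integer vector $v_l$, which represents the amplitudes $uv_l$. An iteration computes

$$z_l=\frac2N\sum_m(Zv_{l-1})[m],\qquad v_l=q_l\mathbf 1-Zv_{l-1},\tag{4}$$

where the integer $q_l$ stands in for $z_l$. As in [1], additions are exact and the accumulator does not overflow.

FP-Grover uses

$$v_0=\lfloor2^{f-n/2}\rfloor\mathbf 1,\qquad q_l=\lfloor z_l\rfloor,\qquad p_{FP}[m]=u\lfloor u\,v_k[m]^2\rfloor .$$

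(The pseudocode of [1] prints a shift by $n+1$ bits. We follow its text and equations, which shift by $n-1$.) With $p[m]=\psi_k[m]^2$, the error is $\ell_2=\|p-p_{FP}\|_2$.

Call $r_l=z_l-q_l$ the *remainder*. Eq. (4) says that $v_l=Gv_{l-1}-r_l\mathbf 1$. Thus, however the $q_l$ are chosen, the amplitude error $\epsilon_l=\psi_l-uv_l$ is

$$\epsilon_l=G^l\epsilon_0+u\sum_{j=1}^lr_j\,g_{l-j}.\tag{5}$$

### 2.3. Exponential Sum Estimates

We quote three results. In the first two, $\phi$ is a smooth real function on an interval $I$, and $\Sigma=\sum_{l\in I\cap\mathbb Z}\mathrm e(\phi(l))$.

**Van der Corput's Estimate** [16, Theorems 5.9, 5.11 and 5.13]. Let $j\ge2$, $J=2^{j-1}$ and $|I|\ge1$. If $0<\Lambda\le|\phi^{(j)}|\le A\Lambda$ on $I$, then

$$\Sigma\ll A^{2/J}|I|\,\Lambda^{1/(2J-2)}+|I|^{1-2/J}\Lambda^{-1/(2J-2)}.$$

**Vinogradov's Estimate** [17, Lemma 4.1]. Let $X\ge2$, $F\ge X^4$, $\alpha\ge1$ and $I\subset[X,2X]$, and put $V=\log^3X/\log^2F$. Suppose that $\log\alpha<10^{-3}V$ and

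$$\alpha^{-j^3}F\le\frac{x^j}{j!}|\phi^{(j)}(x)|\le\alpha^{j^3}F\qquad(x\in I,\ j\ge1).$$

Then $\Sigma\ll\alpha X\exp(-2^{-18}V)$.

**The Erdős–Turán and Koksma Inequalities** [18, Chapter 2, Theorems 2.5 and 5.1]. For real $x_1,\dots,x_L$ and any integer $H\ge1$,

$$\sum_{l=1}^L\Big(\{x_l\}-\frac12\Big)\ll\frac LH+\sum_{h=1}^H\frac1h\Big|\sum_{l=1}^L\mathrm e(hx_l)\Big|.\tag{6}$$

## 3. Theoretical Analysis of Truncation Errors and Their Cancellation

Sections 3.1–3.3 concern FP-Grover. There we put

$$R=2^{f-n+1}\sqrt{n_s},\qquad t_l=2l\theta,$$

and assume $R\ge2$, which holds whenever $f\ge n$. Note that $u\sqrt N=2/(RK)$ and $1/(R\sqrt{n_s})=2^{n-f-1}/n_s$.

### 3.1. Reduction of the $\ell_2$ Error to a Weighted Sum of Remainders

**Amplitude Errors.** We have $\epsilon_0=ur_0\mathbf 1$ with $r_0=\{2^{f-n/2}\}$, and every $r_j$ lies in $[0,1)$. By Eqs. (1) and (5), $\epsilon_k$ takes a single value $\xi/\sqrt{n_s}$ on $S$ and a single value $\zeta/\sqrt{N-n_s}$ elsewhere, where

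$$R\xi=\frac2K\sum_{j=0}^kr_j\cos(t_j-\delta),\qquad|\zeta|\le u\sqrt N(k+1)\le\frac2R.\tag{7}$$

The weights $\cos(t_j-\delta)=\sin((2(k-j)+1)\theta)$ are positive, and

$$\frac2K\sum_{j=0}^k\cos(t_j-\delta)=2\sin^2((k+1)\theta)=1+\sin(\delta+\theta)\in\Big[1,\,1+\frac{3.2}K\Big].\tag{8}$$

Therefore $0\le R\xi\le1+3.2/K\le1.4$.

**Probability Errors.** The ideal final amplitudes are $\cos\delta/\sqrt{n_s}$ and $-\sin\delta/\sqrt{N-n_s}$. Before the squares are truncated, the probability error on $S$ has norm $\xi(2\cos\delta-\xi)/\sqrt{n_s}$. Three corrections separate $\ell_2$ from $\xi(2-\xi)/\sqrt{n_s}$:

- Replacing $\cos\delta$ by $1$ costs at most $\xi\delta^2\le0.8/(RK)$.
- The error outside $S$ has norm $|\zeta(2\sin\delta+\zeta)|/\sqrt{N-n_s}\le3.1/(RK)$.
- Truncating the $N$ squares costs at most $u\sqrt N=2/(RK)$.

Their sum is below $6/(RK)$, so

$$\Big|\ell_2-\frac{\xi(2-\xi)}{\sqrt{n_s}}\Big|\le3\cdot2^{n/2-f}.\tag{9}$$

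### 3.2. Distribution of the Truncation Remainders

We now evaluate the weighted sum in Eq. (7).

**Setup.** By Eq. (4), $v_l$ has one value $a_l$ on $S$ and one value $b_l$ elsewhere, as observed in [1]. Put $y_0=0$ and $y_l=2\lambda(a_{l-1}+b_{l-1})$ for $1\le l\le k$. Then $z_l=2b_{l-1}-y_l$, so

$$r_l=\{-y_l\}\qquad(1\le l\le k).$$

The two values of $g_{i-1}$ add up to $\sin t_i/(\sin\theta\cos\theta)$. With $R_*=R/\cos\theta$, Eq. (5) therefore gives

$$y_l=R_*\sin t_l-E_l,\qquad E_l=2\tan\theta\sum_{j=0}^lr_j\sin(t_l-t_j).\tag{10}$$

The term $E_l$ depends on all earlier remainders and need not be small. However, it varies slowly whatever those remainders are. Indeed, $E_0=0$, and for $0\le l<k$,

$$|E_{l+1}-E_l|\le4(l+1)\theta\tan\theta\le\frac5K.\tag{11}$$

Its total variation is thus at most $5$.

**Concavity.** For $1\le l\le k$ we have $l\theta<\pi/3$, so $R\cos(l\theta)>1$. Hence

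$$E_l\le2\tan\theta\sum_{i=1}^l\sin t_i=\frac{2\sin(l\theta)\sin((l+1)\theta)}{\cos\theta}<R_*\sin t_l,$$

that is, $y_l>0$. Eq. (4) gives $b_l=b_{l-1}-\lceil y_l\rceil$ and $y_{l+1}-y_l=4\lambda b_l$, the latter also for $l=0$. Consequently,

$$y_{l+1}-2y_l+y_{l-1}=-4\lambda\lceil y_l\rceil\le-4\lambda\qquad(1\le l<k).\tag{12}$$

**Moderate Precision.** Suppose that $R\le K$. Eqs. (10) and (11) give

$$y_{j+1}-y_j=\frac{2R}K\cos(t_j-\delta)+O(1/K).$$

By Eq. (7),

$$R^2\xi=\sum_{j=1}^{k-1}\{-y_j\}(y_{j+1}-y_j)+O(1).$$

This is a Riemann sum of mesh $O(R/K)$ for $\int_{y_1}^{y_k}\{-y\}\,dy$. Since $y_1=O(1)$ and $y_k=R+O(1)$, the integral equals $R/2+O(1)$.

By Eq. (12), the sequence $(y_j)$ has at most two monotone pieces, and $\{-y\}$ has variation $O(R)$ over the range of each. The Riemann sum therefore differs from the integral by $O(R^2/K)$. We obtain

$$R\xi=\frac12+O\Big(\frac1R+\frac RK\Big).\tag{13}$$

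For $R>K$ this holds trivially but gives no information, and a different argument is needed.

**An Exponential Sum.** For $T\ge1$, let $W(T)=\max_{L\le k}\big|\sum_{l=1}^L\mathrm e(T\sin t_l)\big|$. We claim that, with $c_0=2^{-19}$,

$$W(T)\ll K\,T^{-c_0}+K\exp\Big(-c_0\frac{\log^3K}{\log^2(TK)}\Big).\tag{14}$$

Let $\phi(x)=T\sin(2\theta x)$ and $0<\kappa\le\frac12$. Restricting the sum to

$$I=\{x\in[1,L]:\kappa\le2\theta x\le\pi/2-\kappa\}$$

discards $O(\kappa K+1)$ terms. We may assume $|I|\ge1$, since otherwise at most one term remains. On $I$,

$$\tfrac2\pi\kappa\,T(2\theta)^j\le|\phi^{(j)}(x)|\le T(2\theta)^j\qquad(j\ge1).\tag{15}$$

*Case $T\le K^{9/2}$.* Let $j\in\{2,3,4,5\}$ be least with $T\le K^{j-1/2}$, and put $\rho=TK^{-j}$ and $J=2^{j-1}$. Van der Corput's estimate bounds the sum over $I$ by

$$O\Big(\kappa^{-1}K\big(\rho^{1/(2J-2)}+K^{-2/J}\rho^{-1/(2J-2)}\big)\Big).$$

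The first inner term is at most $K^{-1/60}$, because $\rho\le K^{-1/2}$ and $J\le16$. The second equals $T^{-1/2}$ if $j=2$. If $j\ge3$, then $\rho>K^{-3/2}$, and the second term is at most $K^{-2/J+3/(4J-4)}\le K^{-1/60}$.

Both terms are thus at most $T^{-1/270}$. Taking $\kappa=\frac12T^{-1/540}$ gives $W(T)\ll KT^{-1/540}$.

*Case $T>K^{9/2}$.* Put $X=\lceil K\rceil$ and $F=T$, so that $F\ge X^4$. Let

$$V=\frac{\log^3X}{\log^2T},\qquad\kappa=\tfrac12\exp(-c_0V),\qquad\alpha=\frac8\kappa .$$

Then $\log^3K/\log^2(TK)\le V\le\log X$. If $V<3000$, Eq. (14) follows from $W(T)\le K$. Otherwise, $\log\alpha=\log16+c_0V<10^{-3}V$.

Translate $I$ and $\phi$ by the integer $X$, so that $I\subset[X,2X]$. There $2\le2\theta x\le8$, and Eq. (15) gives

$$\alpha^{-j^3}T\le\frac{\kappa T}{j!}\le\frac{x^j}{j!}|\phi^{(j)}(x)|\le8^jT\le\alpha^{j^3}T.$$

Vinogradov's estimate bounds the sum over $I$ by $O(\alpha X\exp(-2c_0V))=O(K\exp(-c_0V))$. The discarded terms obey the same bound. This proves Eq. (14).

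**High Precision.** Let

$$D=R^{-c_0}+\exp\Big(-\frac{c_0\log^3K}{4\log^2(RK)}\Big),$$

so that $1/K\le D\le2$. For an integer $1\le h\le K$, we have $hR_*\ge R$ and $\log(hR_*K)\le2\log(RK)$. Hence $W(hR_*)\ll KD$.

By Eq. (10), $\mathrm e(hr_l)=\mathrm e(hE_l)\,\mathrm e(-hR_*\sin t_l)$ for $l\ge1$. By Eq. (11), the first factor has total variation $O(h)$. Partial summation gives

$$\sum_{l=1}^L\mathrm e(hr_l)\ll hKD\qquad(L\le k).$$

Applying Eq. (6) with $H=\lceil D^{-1/2}\rceil\le K$, we find

$$\sum_{l=1}^L\Big(r_l-\frac12\Big)\ll\frac KH+HKD\ll K\sqrt D\qquad(L\le k).$$

The weights in Eq. (7) are bounded and have total variation $O(1)$, and the term $j=0$ contributes $O(1/K)$. A second partial summation, together with Eq. (8), yields $R\xi=\frac12+O(\sqrt D)$. Combining this with Eq. (13) and setting $c=2^{-22}$, we conclude that

$$R\xi=\frac12+O(\Delta),\qquad\Delta=\min\Big\{\frac1R+\frac RK,\ \ R^{-c}+\exp\Big(-c\,\frac{\log^3K}{\log^2(RK)}\Big)\Big\}.\tag{16}$$

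### 3.3. Exact Asymptotics of the Measurement Error

Eq. (16) is informative when $R$ is large. For bounded $R$, we pass to a continuous limit in Eq. (12).

**The Limiting Flow.** Consider the problem

$$Y''=-\lceil Y\rceil\ \text{ a.e. on }[0,\pi/2],\qquad Y(0)=0,\qquad Y'(0)=R,$$

with $Y'$ Lipschitz. Since $\lceil Y\rceil=Y+\{-Y\}$, it is equivalent to

$$Y(t)=R\sin t-\int_0^t\sin(t-s)\{-Y(s)\}\,ds.\tag{17}$$

Any solution satisfies $Y(t)\ge R\sin t-(1-\cos t)>0$ for $0<t\le\pi/2$. Thus $Y''\le-1$, and $Y$ meets each integer at most twice. It therefore consists of finitely many parabolic arcs, with $Y''=-m$ while $m-1<Y<m$. From an integer level it moves upward if $Y'>0$, and downward otherwise.

This rule determines $Y$ uniquely. It also constructs a solution, because the same lower bound keeps the arcs above zero up to time $\pi/2$. We may therefore define

$$\Phi(R)=1-\frac{Y(\pi/2)^2}{R^2}.$$

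Multiplying the differential equation by $2Y'$ and integrating gives

$$Y'^2+Y^2+Y+\{Y\}(1-\{Y\})=R^2.$$

At $t=\pi/2$, Eq. (17) and its derivative give $R-1\le Y\le R$ and $|Y'|\le1$. Hence

$$1-\frac1R\le R\,\Phi(R)\le1+\frac5{4R}.\tag{18}$$

**Convergence for Fixed $R$.** Let $K\to\infty$ with $R$ fixed. Interpolate the points $(t_l,y_l)$ linearly, extending the last segment to $\pi/2$ if necessary. By Eqs. (10) and (11), these functions are uniformly Lipschitz. Every subsequence thus has a further subsequence with a uniform limit $\tilde Y$.

By Eq. (12), the sequence $y_l+2\lambda l^2$ is concave, and hence so is $\tilde Y(t)+t^2/2$. It follows that $\tilde Y$ is strictly concave and takes integer values at only finitely many points. At every other point, the step function equal to $r_l$ on $[t_l,t_{l+1})$ converges to $\{-\tilde Y\}$.

Dominated convergence in Eq. (10) shows that $\tilde Y$ solves Eq. (17), so $\tilde Y=Y$. Dominated convergence in Eq. (7) then gives

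$$R\xi\to\int_0^{\pi/2}\{-Y(s)\}\cos s\,ds=R-Y(\pi/2),\qquad\text{so}\qquad\xi(2-\xi)\to\Phi(R).\tag{19}$$

We can now state the error law.

**Theorem 1.** *Consider FP-Grover with $1\le n_s\le2^{n-6}$ and $R=2^{f-n+1}\sqrt{n_s}\ge2$.*

*(a) For all such parameters, $\ \ell_2\le 2^{n-f}/n_s+7\cdot2^{n/2-f}$.*

*(b) With $\Delta$ as in Eq. (16),*

$$\ell_2=\frac{2^{n-f-1}}{n_s}\big(1+O(\Delta)\big)+O(2^{n/2-f}).$$

*(c) If $n\to\infty$, $n_s=o(2^{n/2})$ and $n\le f=o(n^{3/2})$, then*

$$\ell_2\sim\frac{\Phi(R)}{\sqrt{n_s}}=\Theta\Big(\frac{2^{n-f}}{n_s}\Big).$$

*If moreover $R\to\infty$, then $\ell_2\sim2^{n-f-1}/n_s$.*

*Proof.* Part (a) follows from Eq. (9) and $\xi(2-\xi)\le2(1+3.2/K)/R$. Part (b) follows from Eqs. (9) and (16), since $\xi^2\ll R^{-2}\le\Delta/R$.

In (c), we have $\log K\gg n$, $\log(RK)=o(n^{3/2})$ and $2^{n/2-f}=o(2^{n-f}/n_s)$. Since $R^2$ is an integer, every subsequence has a further subsequence on which $R$ either tends to infinity or is constant. In the first case $\Delta\to0$, and we apply (b) and Eq. (18). In the second case we apply Eqs. (9), (18) and (19). ∎

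Some upper limit on $f$ is needed in (c). If $n$ is even and $f\ge n/2+k(n-1)$, then $v_0$ is divisible by $2^{k(n-1)}$, all remainders vanish, and $\ell_2\le2^{n/2-f}$. We do not determine where the law ceases to hold between these two ranges.

### 3.4. Cancellation of Truncation Errors by Feedback

Theorem 1 shows that the factor $2^n$ cannot be removed without changing the emulator. Algorithm 1 keeps the update in Eq. (4), but saves the $n-1$ bits lost in each shift and returns them to the next two sums. Its loop body needs no multiplier, and it uses neither $n_s$ nor the two-value structure. We can therefore allow any real unit vector $\psi_0$ as input.

**Algorithm 1.** Fixed-point Grover emulation with second-order error feedback. Here `round` is $\lfloor\cdot\rceil$, and `>>` is an arithmetic shift.

```
 1: P = 2^(n-1)
 2: v[m] = round(2^f * psi0[m]) for all m
 3: w1 = floor(P * mean(2^f * psi0 - v));  w2 = 0
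 4: for l = 1 to k do
 5:     v = Z v
 6:     acc = sum(v) + 2*w1 - w2
 7:     q = (acc + P/2) >> (n-1)
 8:     w2 = w1;  w1 = acc - P*q
 9:     v[m] = q - v[m] for all m
10: end for
11: return pFP[m] = 2^(-f) * round(2^(-f) * v[m]^2)
```

Both registers hold integers in $[-P/2,P/2)$, so each has $n-1$ bits. For the uniform state, lines 2 and 3 load precomputed constants.

**Setup.** Let $P\eta_l$ be the content of `w1` after $l$ iterations, and put $\eta_{-1}=\eta_{-2}=0$. Then $|\eta_l|\le\frac12$, and lines 6–8 give

$$r_l=\eta_l-2\eta_{l-1}+\eta_{l-2}\qquad(l\ge1).$$

Let $d=\epsilon_0/u$, whose entries lie in $[-\frac12,\frac12)$. Write $\bar d$ for its mean, and put $d'=d-\bar d\,\mathbf 1$. Line 3 gives $0\le\bar d-\eta_0<2/N$. Eq. (5) becomes

$$\frac{\epsilon_l}u=\sum_{j=0}^l(\eta_j-2\eta_{j-1}+\eta_{j-2})\,g_{l-j}+(\bar d-\eta_0)\,g_l+G^ld'.\tag{20}$$

**Cancellation.** Collecting the coefficient of each $\eta_j$ and using Eq. (2), the sum in Eq. (20) equals

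$$\eta_l\mathbf 1-\eta_{l-1}Z\mathbf 1-4\lambda\sum_{j=0}^{l-1}\eta_j\,g_{l-1-j}.$$

Since $\lambda=K^{-2}$, its entries have absolute value at most $1+2l/K$. The entries of the second term in Eq. (20) are bounded by $2K/N\le2/K$. As $k+1\le K$, we obtain

$$\|\epsilon_l\|_\infty\le\big(3+\|G^ld'\|_\infty\big)u\qquad(0\le l\le k).\tag{21}$$

For the uniform state, $d'=0$.

**General Initial States.** We use the decomposition of Biham et al. [19]. Let $d_S$ and $d_{NS}$ be the means of $d$ on $S$ and on its complement. Subtract them from the corresponding entries of $d$ to obtain $d^\perp$, and put $d^\parallel=d'-d^\perp$.

On vectors with zero mean on both sets, $G$ acts as $-Z$. Hence $\|G^ld^\perp\|_\infty=\|d^\perp\|_\infty\le1$.

The vector $d^\parallel$ equals $(1-\lambda)(d_S-d_{NS})$ on $S$ and $-\lambda(d_S-d_{NS})$ elsewhere, so $\|d^\parallel\|_2^2\le n_s$. Its image $G^ld^\parallel$ has the same norm and is constant on each of two sets of size at least $n_s$. Hence $\|G^ld^\parallel\|_\infty\le1$.

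By Eq. (21), $\|\epsilon_l\|_\infty\le\gamma u$, where $\gamma=3$ for the uniform state and $\gamma=5$ in general.

**Probability Errors.** Suppose that line 11 is applied after $l\le k$ iterations, and define $\ell_2$ with $p[m]=\psi_l[m]^2$. Every output with $f$ fractional bits, however it is computed, has error at least

$$\ell_2^*=\Big(\sum_m\operatorname{dist}(p[m],u\mathbb Z)^2\Big)^{1/2}.$$

Let $f\ge8$, so that $4\gamma^2u^2\le u/2$. Fix $m$, and write $x=\psi_l[m]$ and $\hat x=uv_l[m]$.

If $|x|<\gamma u$, then both $x^2$ and $\hat x^2$ are below $u/2$. The output is $0$, which is the grid point nearest to $p[m]$.

If $|x|\ge\gamma u$, then $|\hat x^2-x^2|\le3\gamma u|x|$. The output is a grid point nearest to $\hat x^2$, so it lies within $\operatorname{dist}(x^2,u\mathbb Z)+2|\hat x^2-x^2|$ of $x^2$.

In both cases,

$$|p_{FP}[m]-p[m]|\le\operatorname{dist}(p[m],u\mathbb Z)+6\gamma u\,|\psi_l[m]|.\tag{22}$$

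**Theorem 2.** *Let $1\le n_s\le2^{n-6}$ and $f\ge8$. Let $\gamma=3$ for the uniform initial state, and $\gamma=5$ for an arbitrary real unit vector. After any number $l\le k$ of iterations, Algorithm 1 satisfies*

$$\|\epsilon_l\|_\infty\le\gamma\,2^{-f},\qquad\ell_2^*\le\ell_2\le\ell_2^*+6\gamma\,2^{-f},\qquad\ell_2^*\le2^{-(f+1)/2}.$$

*For the uniform state and $l=k$,*

$$\ell_2\le\Big(18+\frac{\sqrt{n_s}}2\Big)2^{-f}+\min\big\{2^{n/2-f-1},\ 5n_s2^{-3n/2}\big\}.\tag{23}$$

*In particular, this final error is $O(2^{-f})$ when $n_s$ is bounded and $f\le3n/2$.*

*Proof.* The amplitude bound was shown above. Taking Euclidean norms in Eq. (22) gives the bound on $\ell_2$, because $\|\psi_l\|_2=1$. Summing $\operatorname{dist}(p[m],u\mathbb Z)^2\le p[m]\,u/2$ gives the bound on $\ell_2^*$.

For Eq. (23), the solutions contribute at most $\sqrt{n_s}\,u/2$ to $\ell_2^*$. Every other probability equals $\sin^2\delta/(N-n_s)\le5n_s/N^2$, by Eq. (3). These entries contribute at most $\sqrt N\min\{u/2,\,5n_s/N^2\}$. ∎

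The order $2^{-f}$ cannot be improved in general. For $n_s=3$ and fixed $f$, each solution probability tends to $1/3$ as $n\to\infty$, so $\ell_2^*\to2^{-f}/\sqrt3$.

Theorem 2 concerns individual amplitudes and the metric of [1]. For the Euclidean error of the amplitude vector it gives only $\gamma2^{n/2-f}$. As in [1], the output probabilities are not renormalized.

**Necessity of Auxiliary Memory.** One might hope to replace the registers by a better rounding rule. At fixed $f$, the next result shows that a deterministic, time-invariant rule needs $\Omega(n)$ auxiliary bits to track the amplitudes.

**Proposition 3.** *Let $n_s=1$ and $n\ge6$. Consider an emulator of the uniform-start search that begins with a constant integer vector, updates it by Eq. (4), and has $\beta$ bits of auxiliary memory. Suppose that $q_l$ and the new memory content are determined by $v_{l-1}$ and the old content, through a rule that does not depend on $l$. If $\|\epsilon_l\|_\infty\le1/8$ for all $l\le k$, then $2f+\beta\ge n/2-5$.*

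*Proof.* At least $K/8$ indices $l\ge0$ satisfy $2l+1\le K/2$. For these, the ideal solution amplitude lies in $[0,\frac12]$, so $ua_l\le5/8$ and $|a_l|,|b_l|<2^f$.

If two of these indices had the same $a_l$, $b_l$ and memory content, the emulator would cycle and $ua_k\le5/8$. This contradicts $ua_k\ge\cos\delta-1/8>5/8$. The configurations are therefore distinct, and $2^{2f+2+\beta}\ge K/8=2^{n/2-3}$. ∎

## 4. Comparison with Measurements and Precision Optimization

### 4.1. Comparison with Published Measurements

Table 1 divides the errors reported in [1, Table 2] by the leading term $2^{n-f-1}$. We report no new experiments, and the proofs do not use these data.

**Table 1.** Measured $\ell_2/2^{n-f-1}$ for FP-Grover with $n_s=1$.

| $n$ | $f=16$ | $20$ | $24$ | $28$ | $32$ | $36$ | $40$ |
|---|---|---|---|---|---|---|---|
| 8 | 0.83 | 0.85 | 0.58 | 0.58 | 0.66 | 0.57 | 0.42 |
| 12 | 0.72 | 0.86 | 1.07 | 0.98 | 0.85 | 0.74 | 0.88 |
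| 16 | 0.99 | 0.95 | 0.86 | 0.94 | 1.00 | 1.10 | 1.05 |

The ratios cluster more closely around $1$ as $n$ grows, in agreement with Theorem 1. The constant $c$ in Eq. (16) is far too small to predict the speed of convergence at these sizes.

The case $f=n$ tests the function $\Phi$. Here $R=2$, and $Y=2t-t^2/2$ until $t=2-\sqrt2$. Afterwards $Y=1+\sqrt2\,s-s^2$, where $s=t-2+\sqrt2$. This gives $\Phi(2)=0.4939\ldots$, while the error measured in [1] at $n=f=16$ is $0.4936$.

### 4.2. Formulas for the Required Precision

**Truncating Emulator.** For a tolerance $\varepsilon$, let $f_{min}$ be the least $f\ge n$ such that this and every larger precision give $\ell_2\le\varepsilon$. Suppose that $n\to\infty$, $n_s=o(2^{n/2})$, $n_s\varepsilon\to0$ and $\log(1/\varepsilon)=o(n^{3/2})$. Put $f_0=n-\log_2(n_s\varepsilon)-1$.

Theorem 1(a) gives $\ell_2\le(\frac12+o(1))\varepsilon$ for all $f\ge f_0+2$. Theorem 1(c) gives $\ell_2\sim2^{f_0-f}\varepsilon$ for $|f-f_0|\le2$. Therefore

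$$f_{min}=\big\lceil n-\log_2(n_s\varepsilon)-1+o(1)\big\rceil.\tag{24}$$

The offset $1.03$ fitted in [1] is thus asymptotically $1$, and the difference can matter. For $n_s=1$ and $\varepsilon=3\times10^{-5}$, the fitted rule $f=\lceil n-\log_2\varepsilon-1.03\rceil$ selects $f=n+14$. By Theorem 1(c) and Eq. (18), the error then tends to $\Phi(2^{15})>3.05\times10^{-5}$. The rule misses this tolerance for all large $n$.

**Feedback Emulator.** By Eq. (23), if $\varepsilon\ge10\,n_s2^{-3n/2}$, then Algorithm 1 meets the tolerance with

$$f=\max\Big\{8,\ \Big\lceil\log_2\frac{36+\sqrt{n_s}}\varepsilon\Big\rceil\Big\}.\tag{25}$$

For every $0<\varepsilon<1$, Theorem 2 also shows that $f=2\log_2(1/\varepsilon)+O(1)$ suffices, uniformly in $n$ and $n_s\le2^{n-6}$.

**Table 2.** Fractional bits for $n_s=1$: the fitted rule of [1] for FP-Grover, and the guarantee of Eq. (25) for Algorithm 1.

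| $n$ | [1], $\varepsilon=10^{-3}$ | Eq. (25), $\varepsilon=10^{-3}$ | [1], $\varepsilon=10^{-5}$ | Eq. (25), $\varepsilon=10^{-5}$ |
|---|---|---|---|---|
| 16 | 25 | 16 | 32 | 22 |
| 24 | 33 | 16 | 40 | 22 |
| 32 | 41 | 16 | 48 | 22 |

**Memory Cost.** By Theorem 2, every stored amplitude has magnitude below $2$, so $f+2$ bits per entry suffice. Only the accumulator and the two registers grow in width with $n$. For fixed $n_s$ and a fixed small tolerance, the state memory falls from $\Theta(n2^n)$ bits to $O(2^n)$ bits.

## 5. Conclusion

We determined the error of the truncating Grover emulator up to a factor $1+o(1)$ for $n_s=o(2^{n/2})$ and $n\le f=o(n^{3/2})$. The proof rests on the slow variation of the accumulated error, which lets exponential sum estimates control the one orbit that the emulator follows. We then showed that two feedback registers bring the error within $O(2^{-f})$ of the best possible $f$-bit output, for $n_s\le2^{n-6}$ and $f\ge8$. For a fixed $\ell_2$ tolerance, the precision of the stored amplitudes therefore need not grow with the number of qubits.
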